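# A One-Equation Proof That Team Selection Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Team Selection problem of Fazli, Ghazimatin, Habibi and Haghshenas asks for a group of experts whose average forecast has the least squared error on a record of past rounds. We prove its NP-hardness directly from circuit satisfiability, with one linear equation repeated for every gate. The output wire of the circuit takes the place of the constant term of this equation, and no intermediate graph, covering or number problem is needed. The proof gives strong NP-hardness and excludes every approximation ratio unless P = NP, whether the team size is free or prescribed.

**Keywords:** Team Selection · Opinion Pooling · Circuit Satisfiability · NP-Hard

## 1 Introduction

When forecasts are averaged, one expert's overestimate can cancel another's underestimate. The best team therefore need not consist of the best individuals. Fazli et al. (2014) studied how to choose such a team from past data, and their main theorem states that the choice is NP-hard.

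Formally, let $E$ be a set of $n$ experts observed for $k$ rounds. In round $t$, expert $i$ predicts $y_{it}$ and the outcome is $x_t$, both rational. A *team* is a nonempty set $S\subseteq E$, and its Sum of Squared Errors is

$$
f(S)=\sum_{t=1}^{k}\Big(\frac{1}{|S|}\sum_{i\in S}y_{it}-x_t\Big)^2. \tag{1}
$$

The Team Selection problem is to minimize $f$ over all teams. In its *prescribed-size* version, the input also contains an integer $m$, and $|S|=m$ is required. We call a team *perfect* if $f(S)=0$.

We prove that both versions are NP-hard by turning the accepting computations of a circuit into perfect teams (Sec. 2). We then compare this proof with the known ones (Sec. 3). First we review those proofs and the ideas that we borrow.

### 1.1 Related works

Fazli et al. (2014) write the problem as a quadratic program and reduce from maximum independent set in regular graphs, with scaled incidence vectors as the experts' errors. That argument concerns the prescribed-size version. When the size is free, their instances are solved by taking every expert: the coordinates of the mean error have the same sum for all teams, and they are all equal for the full team.

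Eremeev, Kel'manov and Pyatkin (2016a, 2016b, 2017) study the closely related problems of choosing vectors with a short sum, normalized sum or average. Their results include strong NP-hardness, NP-hardness in dimension one, and inapproximability. We therefore claim only a new proof, and no new hardness statement.

The simplest earlier argument known to us is the standard reduction to zero-sum subsets. Take a Subset Sum instance, make each number an expert, add an expert who predicts minus the target, and let the outcome be zero. Applying the same step to the incidence vectors of an Exact Cover instance gives strong NP-hardness. Both source problems are NP-complete by Karp (1972).

Linear descriptions of Boolean gates are also known. Groth, Ostrovsky and Sahai (2006) use the fact that bits satisfy $c=\mathrm{NAND}(a,b)$ exactly when $a+b+2c-2\in\{0,1\}$, and Danezis et al. (2014) linearize the other two-input gates. Our equation is the NOR form of this device, with a slack bit. It is likewise standard to replace constants by an extra variable whose vanishing forces all the others to vanish. Bhattiprolu et al. (2024, Proposition A.1), for example, do this for quadratic equations obtained from circuits. The observation made here is that, for the NOR equation, the output wire can itself be that variable.

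## 2 NP-Hardness

The only result we cite is the Cook–Levin theorem in circuit form (Arora and Barak, 2009, Lemma 6.10): *it is NP-hard to decide whether a Boolean circuit of NOT gates and two-input AND and OR gates outputs 1 on some input.*

Recall that $\mathrm{NOR}(a,b)$ is 1 exactly when $a=b=0$. Since $\neg a=\mathrm{NOR}(a,a)$, $a\vee b=\neg\mathrm{NOR}(a,b)$ and $a\wedge b=\mathrm{NOR}(\neg a,\neg b)$, we may assume that all gates are NOR gates. A *wire* is an input of the circuit or the output of a gate. We discard everything that has no path to the circuit's output and number the gates $1,\dots,k$ in order of evaluation; the case $k=0$ is trivial. Gate $t$ reads wires $a_t,b_t$, possibly equal, and writes wire $c_t$. Thus every wire belongs to some gate, and the output wire is $o=c_k$.

**Theorem 1.** *Deciding whether a perfect team exists is NP-hard, even when all outcomes are $0$ and all predictions lie in $\{-2,0,1,2\}$. In particular, Team Selection is strongly NP-hard.*

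*Proof.* Take one expert for each wire and one further expert $d_t$ for each gate $t$. Describe a team $S$ by its indicator vector $u\in\{0,1\}^E$, and consider the equations

$$
u_{a_t}+u_{b_t}+2u_{c_t}+u_{d_t}=2u_o\qquad(t=1,\dots,k). \tag{2}
$$

Let $x_t=0$, and let $y_{it}$ be the coefficient of $u_i$ in the left side minus the right side of equation $t$. These numbers lie in $\{-2,0,1,2\}$ and are computed in polynomial time. By (1), a team is perfect exactly when it satisfies (2).

Every expert occurs on the left of some equation, so a nonzero solution has $u_o=1$. Given $u_o=1$, equation $t$ reads

$$
2u_{c_t}+u_{d_t}=(1-u_{a_t})+(1-u_{b_t}).
$$

It says that $u_{c_t}$ and $u_{d_t}$ are the high and low binary digits of the number of zeros among $u_{a_t},u_{b_t}$. The high digit of that number is $\mathrm{NOR}(u_{a_t},u_{b_t})$.

Hence a perfect team gives a correct evaluation of the circuit with output 1. Conversely, such an evaluation, with each $u_{d_t}$ set to the low digit, is a nonzero solution of (2), and so is a perfect team. ∎

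**Corollary 1.** *Theorem 1 also holds for the prescribed-size version. Unless P = NP, neither version has a polynomial-time algorithm with any multiplicative approximation guarantee.*

*Proof.* To the $n$ experts above, add $n-1$ experts who always predict 0, and set $m=n$. Every team of size $n$ contains an original expert, and every original team can be padded to size $n$. Padding changes no sum of predictions, so a perfect team of size $m$ exists exactly when the original instance has a perfect team. In either version, an algorithm with a multiplicative guarantee must return a perfect team whenever there is one. ∎

## 3 Comparison

**The original proof.** Section 2 uses no quadratic program, Gram matrix or irrational number, and it does not rely on the hardness of independent set in regular graphs. It also covers free team size, which is how the problem was first posed.

**The zero-sum proofs.** If Subset Sum or Exact Cover is granted, the last step of these proofs takes a few lines, and we do not claim to shorten that step taken alone. Both problems, however, already ask for a subset of numbers or vectors with a given sum. The last step only moves the target across the equals sign. The work of expressing logic by sums is done inside the cited theorem.

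With that work included, the textbook route through Subset Sum (Cormen et al., 2009, Secs. 34.4 and 34.5.5) compares with ours as follows.

| | Through Subset Sum | Section 2 |
|---|---|---|
| Preparation of the circuit | convert to a 3-CNF formula | write the gates as NOR |
| Kinds of equation | variable, clause | gate |
| Kinds of expert | literal, clause slack, target | wire, gate slack |
| Further steps | pack the digits, exclude carries, add the target expert | none |
| Size of the numbers | exponential | at most 2 in absolute value |

Omitting the digit packing keeps the numbers small, but leaves both kinds of equation and all three kinds of expert. Karp's route to Exact Cover is longer, since it passes through 3-SAT and graph coloring.

The saving has two sources. The known gate equation removes the clauses, the negated literals and the equations that keep literals consistent. Writing $2u_o$ for its constant term then removes both the target expert and the constraint that the circuit accepts: acceptance follows from the team being nonempty.

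## 4 Conclusion

The hardness of Team Selection follows from the Cook–Levin theorem through equation (2) alone. Its nonzero 0–1 solutions are the perfect teams of the constructed instance, and they correspond one-to-one to the satisfying inputs of the circuit. This gives strong NP-hardness and inapproximability for free team size, and padding extends both to prescribed size.
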